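\documentclass[10pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\Post}{\operatorname{Post}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\NL}{\mathsf{NL}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Distributed anonymous function computation by randomized\\ finite automata on time-varying networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We consider $n$ anonymous randomized finite automata that communicate through labeled ports, over a bidirectional graph that an adversary may replace at every step. We ask on which functions of the initial values their outputs can settle with probability one. For graphs that are connected at every step we give exact answers. If the graphs are fixed in advance, the computable functions are the symmetric functions in nondeterministic logarithmic space. If the adversary is adaptive, seeing the states but not the current random bits, they are those among them that depend only on the proportions of the initial values once $n$ is large. Against such an adversary, majority can be computed in expected time $2^{O(n^2)}$, and every finite automaton that computes it needs expected time $2^{\Omega(n^2)}$ for large even $n$. If an adaptive adversary only has to keep the union of any two consecutive graphs connected, majority cannot be computed at all.
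\end{abstract}

\section{Introduction}

Sensors and mobile agents often have to agree on a function of their observations while their links keep changing. The changes may depend on the computation itself, for instance when agents move in response to what they have heard. We wish to know what can be computed under these conditions by agents whose memory does not grow with the network. Three examples from Hendrickx, Olshevsky and Tsitsiklis \cite{HOT09} will serve as test cases. Node $i$ starts with a value $x_i\in\{0,\ldots,K\}$, and $p_k$ denotes the fraction of nodes with value $k$.

\smallskip
\noindent{\bf (a) Majority and quantized averages:} For $K=1$, decide whether $p_1\geq 1/2$. For $K\geq2$, find the average of the $x_i$ if it is an integer, and otherwise the two consecutive integers between which it lies.

\noindent{\bf (b) Solitude verification:} Decide whether exactly one node has the value $1$.

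\noindent{\bf (c) Nonlinear tests:} Decide a condition such as $p_1^2\leq 1/2$.
\smallskip

The model of \cite{HOT09} has deterministic automata on a fixed graph. It is shown there that a computable function depends only on the proportions $p_k$, which excludes (b), and that every function defined by rational linear inequalities in the $p_k$ is computable, which includes (a). Two extensions are named for future research: randomization and time-varying graphs. We treat them together, in a model with the following features.

\smallskip
\noindent\textbf{Bounded memory:} All nodes have the same finite set of states, whatever the size of the network. They may toss private coins.

\noindent\textbf{Anonymity:} Nodes have no identifiers and no bound on $n$. A node knows its current degree and can address each of its current links, but the port labels may change at every step.

\noindent\textbf{Changing links:} An adversary chooses the graphs, and their union over each period of $B$ steps must be connected. An \emph{oblivious} adversary fixes the graphs in advance. An \emph{adaptive} adversary chooses each graph after seeing the current states.

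\noindent\textbf{Convergence:} With probability one, all outputs must eventually be correct and remain so.

\subsection{Goal and Contribution}

Our aim is to find the class of computable functions. Every computable function is symmetric, and the table lists the further conditions (Theorems \ref{thm:obl} and \ref{thm:ada}). Here $\NL$ is nondeterministic logarithmic space, and ``eventually'' means for all large $n$. A function is \emph{support-based} if it depends only on which values occur. Roughly, it has a \emph{jump} if it changes value at some rational vector of proportions, as majority does at a tie. Precise definitions are in Section \ref{sec:model}.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|p{4.1cm}|p{3.3cm}|p{4.9cm}}
 & $B=1$ & $B\geq2$, known & $B$ unknown\\ \hline
oblivious & exactly $\NL$ & exactly $\NL$ & exactly the semilinear functions\\ \hline
adaptive & exactly the eventually proportion-based functions in $\NL$ & no function with a jump & all support-based functions, and only eventually support-based ones
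\end{tabular}
\end{center}

The main results are in the second row. For $B=1$, constant memory suffices for (a) and (c) even though the adversary sees every state. On the other hand, the impossibility theorem of \cite{HOT09} survives randomization for large $n$, so (b) is not computable. Already for $B=2$, the problems in (a) become impossible as well. The first row gives a precise role to the sufficient condition of \cite{HOT09}: among proportion-based functions, it describes exactly those computable against oblivious adversaries with $B$ unknown.

Our algorithms for known $B$ wait for very unlikely coin tosses, and they are not meant for practical use. Against an adaptive adversary this cannot be avoided. For $B=1$, we show that the problems in (a) can be solved in expected time $2^{O(n^2)}$. We also show that every finite automaton that computes a function with a jump needs expected time $2^{\Omega(n^2)}$, for all large $n$ in an arithmetic progression (Theorems \ref{thm:upper} and \ref{thm:lower}). The lower bound makes no assumption on how the algorithm works.

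Some cases remain open. A function such as (c) has no jump and is not support-based. We do not know whether it is computable against adaptive adversaries with a known $B\geq2$, and our time lower bound does not apply to it.

\subsection{Overview of previous work}

Periodic connectivity is the usual assumption in the averaging literature \cite{NOOT09}, and $B=1$ is the basic model of dynamic networks \cite{KLO10}. When memory may grow with $n$, anonymous networks of this kind are well understood. Di Luna and Viglietta \cite{DV22} compute all proportion-based functions deterministically in time $O(Bn)$; see \cite{DV24} for memory that is bounded in terms of $n$, and \cite{BDV26} for one-bit messages. Parzych and Daymude \cite{PD24} prove memory lower bounds for deterministic terminating broadcast.

Randomized quantized averaging with constant memory is studied in \cite{KBS07,BTV09,ZM11}. These algorithms let tokens wander until they meet, on graphs that do not depend on the states. An adaptive adversary can keep such tokens apart.

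Population protocols compute exactly the semilinear predicates \cite{AADFP06,AAER07}. Our result for oblivious adversaries with $B$ unknown is a transfer of that theorem. Blondin, Esparza and Jaax \cite{BEJ19} show that adding a reliable global broadcast raises the power to $\NL$, and Czerner, Guttenberg, Helfrich and Esparza \cite{CGHE21} obtain $\NL$ for certain automata on fixed graphs. From \cite{BEJ19} we borrow the plan of simulating a counter machine and restarting after an error, and the argument for membership in $\NL$. In our setting the broadcast has to be built from links that may last a single step, and a unique leader cannot be assumed.

Our negative results use two old tools. One is the repetition of a ring \cite{Ang80,HOT09}. The other is Dickson's lemma applied to sets of configurations, as in \cite{AAER07,CGHE21,PD24}. To our knowledge, the new ingredients are a way of keeping the copies of a network from disturbing each other under all coin tosses (Lemma \ref{lem:lock}), and a way of carrying a small change of the input through a computation (Lemma \ref{lem:lift} and Section \ref{sec:time}).

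\section{Formal description of the model}\label{sec:model}

Initial values lie in $X=\{0,\ldots,K\}$ and outputs in a finite set $Y$. An \emph{algorithm} has a finite set $Q$ of states, a finite set $\Sigma$ of messages, and an initial state for each value in $X$. For each degree $d\geq0$ it has a finite nonempty set $\Omega_d$ of \emph{seeds}, a sending map $Q\times\Omega_d\to\Sigma^d$, and an update map $Q\times\Omega_d\times\Sigma^d\to Q$. A state determines an output and records the initial value, which never changes.

At step $t$ the adversary chooses a simple undirected graph $G(t)$ on the $n$ nodes, and numbers the links at each node. Each node, of degree $d$ say, then draws an independent uniform seed from $\Omega_d$, sends a message through each port, and updates its state using the messages received. An oblivious adversary is a fixed sequence of such graphs. An adaptive adversary chooses $G(t)$ as a function of everything that happened before step $t$. The adversary is \emph{$B$-connected} if the union of $G(kB),\ldots,G(kB+B-1)$ is always connected, for every $k\geq0$.

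An algorithm \emph{computes} a family $f_n:X^n\to Y$ against a class of adversaries if, for every $n$, every $x\in X^n$ and every adversary in the class, with probability one all outputs equal $f_n(x)$ from some time on. The least such time is the \emph{convergence time}. By Fubini's theorem, the adversary may also be drawn at random from the class. We say that $B$ is \emph{unknown} when one algorithm has to work for all $B$.

Renaming the nodes shows that a computable family is invariant under permutations. We therefore write it as $f(c)$, where $c\in\N^X\setminus\{0\}$ counts the nodes with each value and $n=|c|$ is the sum of the entries. We call $f$:
\begin{itemize}\itemsep0pt
\item \emph{in $\NL$} if each level set, with $c$ written in unary, is in $\NL$;
\item \emph{semilinear} if each level set is a finite Boolean combination of conditions $a\cdot c\geq b$ and $a\cdot c\equiv b \pmod m$ with integer coefficients;
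\item \emph{polyhedral} if only conditions $a\cdot c\geq0$ are needed (this is the class of \cite[Theorem 4.2]{HOT09});
\item \emph{proportion-based} if $f(Nc)=f(c)$ for all $c$ and all $N\geq1$;
\item \emph{support-based} if $f(c)$ depends only on $\supp c=\{k:c_k\neq0\}$.
\end{itemize}
A function has one of these properties \emph{eventually} if it differs at finitely many $c$ from a function that has it. Finally, $f$ has a \emph{jump} at $c$ if there is $\delta_0\in\Z^X$ with $\supp\delta_0\subseteq\supp c$ such that
\begin{equation}\label{eq:jump}
f(Nc+\delta_0)\neq f(Nc)\qquad\text{for infinitely many }N.
\end{equation}
Majority has a jump at $c=(1,1)$, with $\delta_0=(1,0)$.

\begin{lemma}\label{lem:poly}
(a) A semilinear function that is eventually proportion-based is eventually polyhedral, and one that is proportion-based is polyhedral. (b) A polyhedral function that is not support-based has a jump.
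\end{lemma}
\begin{proof}
(a) Let $f$ agree eventually with a proportion-based $h$, and let $N$ be a large common multiple of the moduli in a description of $f$. Then $h(c)=f(Nc)$. At the point $Nc$ the congruences do not depend on $c$, and $a\cdot Nc\geq b$ means $a\cdot c\geq0$ if $b\leq0$, and $a\cdot c>0$ otherwise. So $h$ is polyhedral.

(b) Extend $f$ to rational vectors by scaling, and let $c,c'$ have the same support with $f(c)\neq f(c')$. Along the segment from $c$ to $c'$, the function is constant between finitely many rational breakpoints. Hence at some rational point of the segment its value differs from its value on an adjacent open interval. A multiple of that point is a jump, with $\delta_0=\pm(c'-c)$.
\end{proof}

\section{Necessary conditions for computability}\label{sec:nec}

Fix an algorithm and put $q=|Q|$. A \emph{configuration} is the multiset of the nodes' states, viewed as a vector in $\N^Q$. We identify $c$ with its initial configuration, and write $\one_A$ for the indicator vector of $A\subseteq Q$. A \emph{step} is a port-labeled graph together with a seed for each node. Every finite sequence of steps occurs with positive probability if the adversary plays its graphs. We will use Dickson's lemma, which states that every subset of $\N^Q$ has finitely many minimal elements.

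A \emph{ring} is a cycle on at least three nodes, with port 1 leading left and port 2 leading right. A \emph{cell} is a state together with a seed in $\Omega_2$. A step on a ring is thus a cyclic word of cells, and each triple of consecutive cells determines the new state of its middle node. If a ring step leads from $C$ to $C'$, then repeating its word $N$ times gives a ring step from $NC$ to $NC'$. For $A\subseteq Q$, let $\Post(A)$ be the set of states produced by triples of cells whose states lie in $A$.

\subsection{Oblivious adversaries}

Call a configuration \emph{$y$-stable} if all its outputs are $y$ and no sequence of ring steps can change this.

\begin{proposition}\label{prop:NL}
Suppose that the algorithm computes $f$ against oblivious $1$-connected adversaries. For $|c|\geq3$, we have $f(c)=y$ if and only if ring steps lead from $c$ to a $y$-stable configuration. Moreover, $f$ is in $\NL$.
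\end{proposition}
\begin{proof}
If such steps exist, the outputs settle on $y$ with positive probability on some sequence of rings, so $f(c)=y$. Conversely, let the rings be independent and uniformly random. The configuration is then a finite Markov chain. It can reach a closed recurrent class, and every member of that class must be $f(c)$-stable.

A configuration takes $O(\log n)$ bits, and a ring step can be guessed cell by cell, remembering the first two and the latest two cells. So reachability is in $\NL$. Stability is in $\NL$ too, because $\NL$ is closed under complement \cite{Imm88,Sze88}.
\end{proof}

For unknown $B$ we use the semilinearity theorem for the Abstract Model of \cite[Sections 5.5 and 7]{AAER07}, in the following form. Let $E$ be a finite set whose elements have outputs in $\{0,1\}$, and let $E_0\subseteq E$. Let $\Rightarrow$ be a reflexive, transitive, size-preserving relation on nonempty multisets over $E$ such that $C\Rightarrow C'$ implies $C+U\Rightarrow C'+U$. Let $\psi$ be a predicate on nonempty multisets over $E_0$. Suppose that whenever $c\Rightarrow C$, there is $C'$ with $C\Rightarrow C'$ such that every $C''$ with $C'\Rightarrow C''$ has all outputs equal to $\psi(c)$. Then $\psi$ is semilinear.

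\begin{proposition}\label{prop:semi}
If $f$ is computable against oblivious adversaries with $B$ unknown, then $f$ is semilinear.
\end{proposition}
\begin{proof}
Let $E$ be the set of states to which an isolated node can return, and let $P=q!$. An isolated node in a state of $E$ can return to it in exactly $P$ steps. While a node stays isolated, it is outside $E$ at most $q$ times. By drawing the same seed $P$ times in isolation, a node with value $k$ reaches a state $\iota(k)\in E$. These states are distinct, and they form $E_0$.

For multisets over $E$, write $C\Rightarrow C'$ if some sequence of steps, on arbitrary graphs and of length divisible by $P$, leads from $C$ to $C'$. Additional nodes can wait in isolation, so this relation respects addition.

Suppose that $\iota(c)\Rightarrow C$. Let $L$ be a multiple of $P$ such that every instance of $\Rightarrow$ on $n$ nodes can be realized in at most $L$ steps. The adversary first plays graphs that can lead from $c$ to $C$. It then plays independent blocks, each made of $L$ uniformly random graphs, one uniformly random connected graph, and $(nq+2)P-1$ empty graphs. The sequence is $B$-connected for some $B$.

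The configurations at the ends of blocks form a finite Markov chain, which can go from $C$ to a closed recurrent class $\cC$. No wrong output can occur in a block that starts in $\cC$. The empty part of such a block contains more than $nq$ times divisible by $P$. At one of them all states are in $E$, and the nodes can be in the same states again at the end of the block. So $\cC$ contains a multiset $C'$ over $E$ with $C\Rightarrow C'$. Every $C''$ with $C'\Rightarrow C''$ can occur in a block that starts at $C'$, and so has correct outputs. The quoted theorem now applies to each level set of $f$.
\end{proof}

\subsection{Adaptive adversaries}

For deterministic nodes, the $N$ copies of a repeated ring behave identically forever. Coin tosses destroy this symmetry. We show that an adaptive adversary can maintain something weaker: each copy keeps a bounded group of exceptional nodes, and the groups are separated by a common pool of the other nodes. With later applications in mind, we prove this for restricted steps of two types.

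Let $C$ be a configuration and $s$ a state with $C(s)\geq12q$, called the \emph{buffer state}. Choose one node in each state of $\supp C$, and call these nodes \emph{probes}. A step is \emph{guarded} if its graph has one of the following forms.

\smallskip
\noindent\textbf{Type 1.} The graph is a ring. Each probe, in state $r$ say, is the center of a segment of nine nodes with states $s^4\,r\,s^4$. These segments are disjoint.

\noindent\textbf{Type 2.} Each probe forms a two-node component with a non-probe node in state $s$. One more node in state $s$ is isolated. All remaining nodes form a ring.
\smallskip

A guarded step from $C$ to $C'$ is \emph{regular} if it is of type 2, or if it is of type 1 and $\Post(\{s\})\subseteq\supp C'$. Regular steps of both types exist whenever $|C|\geq12q^2$.

The adversary will also use a wider class of \emph{permitted} steps, at a \emph{scale} $N\geq1$. For type 1, these are all ring steps. For type 2, the graph must consist of one ring and at most $4qN$ other nodes, and some state $s$ must be held by at least $9qN$ nodes, including one in every component. Guarded steps are permitted at scale 1.

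Permitted steps of type 2 at a fixed scale can always be played so that any two consecutive graphs have a connected union. Indeed, at least $5qN$ of the nodes in state $s$ were on the previous ring, and there are at most $5qN$ components. Nodes in the same state are interchangeable, so we can put one of these nodes in each component. Such an adversary is $B$-connected for every $B\geq2$.

\begin{lemma}\label{lem:lock}
Fix a type and $y\in Y$. The following holds for all large $n$. Let $\cC$ be a nonempty set of $n$-node configurations that is closed under regular steps and in which all outputs equal $y$. Then $\cC$ contains a configuration $C$ with this property: if $\delta\in\Z^Q$, $\supp\delta\subseteq\supp C$ and $N\geq\max(1,2\|\delta\|_1)$, then from $NC+\delta$ an adaptive adversary using permitted steps at scale $N$ can keep all outputs equal to $y$ forever, whatever the seeds.
\end{lemma}
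\begin{proof}
Suppose that there are counterexamples $\cC_j$ with sizes $n_j\to\infty$. A nonempty closed subset of a counterexample is a counterexample, so we may take each $\cC_j$ minimal. Then every member of $\cC_j$ is the result of a regular step from a member of $\cC_j$, since these results form a nonempty closed subset.

\emph{The limit set.} Pass to a subsequence such that each $u\in\N^Q$ either lies below a member of $\cC_j$ for all large $j$, or does so for only finitely many $j$. Let $D$ be the set of vectors of the first kind. It is downward closed, and its members have only the output $y$. The complement of $D$ has finitely many minimal elements, so $\cC_j\subseteq D$ for large $j$. If $\theta\geq1$ exceeds all entries of those minimal elements, then membership in $D$ depends only on the entries truncated at $\theta$.

For $R\in\N^Q$ and $A\subseteq Q$, call the pair $(R,A)$ \emph{good} if $R+k\one_A\in D$ for all $k$. Call $A$ \emph{abundant} if $(0,A)$ is good, and let $\cA$ be the family of maximal abundant sets. They are nonempty because $n_j\to\infty$. By truncation and maximality,
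\begin{equation}\label{eq:small}
A\in\cA,\quad (R,A)\text{ good},\quad \supp R\cap A=\emptyset\qquad\Longrightarrow\qquad |R|<\theta q.
\end{equation}

\emph{One step of a group.} Let $(R,A)$ be good, with $\supp R\cap A=\emptyset$, and let $s\in A$. We \emph{enclose} a group of nodes with states $R$ as follows. One node in each state of $\supp R$ is surrounded by, or paired with, nodes in state $s$, exactly as a probe of the given type. The other nodes of the group, if any, are placed consecutively on the ring, with two nodes in state $s$ on each side. This takes at most $12q$ nodes in state $s$. For any choice of seeds, let $R'$ be the multiset of new states of the group's nodes and of their neighbors. We claim that
\begin{equation}\label{eq:good}
(R',\Post(A))\text{ is good.}
\end{equation}
Fix $k\geq1$ and a much larger $k'$. For large $j$, some member of $\cC_j$ is at least $R+k'\one_A$. From it there is a guarded step with buffer state $s$ that contains the same enclosure with the same seeds, and whose ring contains, for each $u\in\Post(A)$, $k$ further disjoint triples producing $u$. This step is regular, so its result is in $\cC_j$. The result is at least $R'+k\one_{\Post(A)}$, which proves (\ref{eq:good}). In particular, $\Post(A)$ is abundant for $A\in\cA$.

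\emph{Maximality is preserved.} Let $A'\in\cA$ and $k>3\theta q+2q+1$. For large $j$, take $C'\in\cC_j$ with $C'\geq k\one_{A'}$, and a regular step from some $C\in\cC_j$ to $C'$. The set $A_0=\{r:C(r)\geq\theta\}$ is abundant. Fewer than $k$ nodes are off the ring or within distance one of a node with state outside $A_0$. Hence $A'\subseteq\Post(A_0)\subseteq\Post(A)$ for some $A\in\cA$, and maximality gives $A'=\Post(A)$. The resulting map $A'\mapsto A$ is an injection of the finite family $\cA$ into itself, so it is onto. Therefore
\begin{equation}\label{eq:perm}
\Post(A)\in\cA\qquad\text{for every }A\in\cA.
\end{equation}

\emph{The strategy.} Fix $A\in\cA$ and a large $j$, and take $C\in\cC_j$ with $C\geq\theta\one_A$. If $R$ is the part of $C$ outside $A$, then $(R,A)$ is good. Divide the nodes of $NC+\delta$ with states outside $A$ into at most $2N$ groups, each with a multiset of states below $R$. Call the other nodes the pool.

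The adversary maintains the following situation. For some $A\in\cA$, the pool has its states in $A$, and each group has its states outside $A$ and forms a good pair with $A$. By (\ref{eq:small}), the most frequent state $s$ of the pool is held by at least $N(n_j-1-2\theta q)/q\geq27qN$ nodes. The adversary encloses all groups using disjoint sets of these nodes, and puts all remaining nodes on the ring. This step is permitted at scale $N$.

After the step, each group takes in its neighbors and gives up to the pool those of its nodes whose states are in $\Post(A)$. Every other node was the middle of a triple with states in $A$. By (\ref{eq:good}) and (\ref{eq:perm}), the situation is restored with $\Post(A)$ in place of $A$. All states that occur belong to members of $D$ and so have output $y$. Thus $\cC_j$ is not a counterexample.
\end{proof}

\begin{theorem}\label{thm:prop}
If $f$ is computable against adaptive $1$-connected adversaries, then $f$ is eventually proportion-based.
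\end{theorem}
\begin{proof}
Let $n_0\geq3$ be large enough for Lemma \ref{lem:lock} with type 1 and every $y$. Let $|c|\geq n_0$ and $y=f(c)$. By Proposition \ref{prop:NL}, the $y$-stable configurations reachable from $c$ by ring steps form a nonempty set $\cC$, which is closed under ring steps. Take $C\in\cC$ from the lemma. On input $Nc$, the adversary reaches $NC$ with positive probability by playing repeated rings. It can then keep the output $y$ forever, so $f(Nc)=f(c)$. Consequently $h(c)=f(n_0c)$ is proportion-based and equals $f(c)$ for $|c|\geq n_0$.
\end{proof}

\subsection{Functions with a jump}

Let $c$ and $\delta_0$ be as in (\ref{eq:jump}). Fix a type, and consider the input $mc$ for a large $m$. We compare a computation on this input with computations on the inputs $m(Nc+\delta_0)$.

Call $\delta\in\Z^Q$ a \emph{shadow} of a configuration $C$ if, for all large $N$, permitted steps at scale $N$ lead from $Nmc+m\delta_0$ to $NC+\delta$. Call $C$ \emph{ambiguous} if it has a shadow supported on $\supp C$. The initial configuration $mc$ is ambiguous.

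\begin{lemma}\label{lem:lift}
(a) Consider a guarded step of type 1 from $C$ to $C'$, and a set $M\subseteq Q$ containing its buffer state. If $C$ has a shadow supported on $\supp C\cup M$, then $C'$ has a shadow supported on $\supp C'\cup\Post(M)$.

(b) For either type, a regular step from an ambiguous configuration leads to an ambiguous configuration.
\end{lemma}
\begin{proof}
Let $\delta$ be the shadow and $s$ the buffer state.

(a) Repeat the cyclic word of the step $N$ times. We turn it into a word for $NC+\delta$ by a number of changes that does not depend on $N$, making each change in a different copy of a probe's segment.

For each $r\in\supp C\setminus\{s\}$, take $|\delta(r)|$ copies of the segment $s^4rs^4$. In each of them, write the block of the five middle cells twice if $\delta(r)>0$, and delete that block if $\delta(r)<0$. It remains to correct the number of cells in state $s$, and to add cells with states in $M\setminus\supp C$, where $\delta$ is necessarily nonnegative. For this we use copies of the segment $s^9$ of the probe in state $s$, deleting the middle cell or inserting one cell beside it.

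Every triple that disappears is a triple of the original word. Every triple that appears is either a triple of the original word or has all its states in $M$. So the result is $NC'+\delta'$, where $\delta'$ is independent of $N$ and supported on $\supp C'\cup\Post(M)$.

(b) For type 1, apply (a) with $M=\{s\}$. For type 2, repeat the ring $N$ times. Take $N+\delta(r)$ copies of the pair containing the probe in state $r\neq s$, and $N$ copies of the pair containing the probe in state $s$. Take $N+\delta(s)-\sum_{r\neq s}\delta(r)$ copies of the isolated node. Use the original seeds throughout. For large $N$ this is a permitted step from $NC+\delta$. Its result is $NC'+\delta'$, where $\delta'$ is independent of $N$ and supported on $\supp C'$.
\end{proof}

\begin{proposition}\label{prop:key}
Suppose that $f$ has a jump at $c$, and that the algorithm computes $f$ against adaptive $B$-connected adversaries. Use type 1 if $B=1$ and type 2 if $B\geq2$. If $m$ is large, then from every ambiguous configuration some sequence of regular steps leads to an output different from $f(mc)$.
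\end{proposition}
\begin{proof}
Let $y=f(mc)$. If the claim fails at some ambiguous configuration, let $\cC$ be the set of configurations reachable from it by regular steps. They all have only the output $y$, and they are all ambiguous by Lemma \ref{lem:lift}. Take $C\in\cC$ from Lemma \ref{lem:lock}, and a shadow $\delta$ supported on $\supp C$.

Let $N$ be large. On input $m(Nc+\delta_0)$, the adversary tries to reach $NC+\delta$, and switches to connected graphs if the seeds do not come out as needed. With positive probability it succeeds, and then it keeps the output $y$ forever. Hence $f(m(Nc+\delta_0))=f(mc)$. Theorem \ref{thm:prop} applies, since $1$-connected adversaries are $B$-connected. It gives $f(Nc+\delta_0)=f(Nc)$ for all large $N$, contrary to (\ref{eq:jump}).
\end{proof}

\begin{theorem}\label{thm:two}
For $B\geq2$, no function with a jump is computable against adaptive $B$-connected adversaries.
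\end{theorem}
\begin{proof}
Suppose that one is. On input $mc$, let the adversary choose at every step a uniformly random arrangement of the states that makes a guarded step of type 2. Such a step is regular whatever the seeds. So the configuration is a finite Markov chain on ambiguous configurations. By Proposition \ref{prop:key}, a wrong output is reachable from each of them, and therefore occurs infinitely often with probability one.
\end{proof}

All adversaries used in this proof have maximum degree two and keep the union of any two consecutive graphs connected. For a deterministic algorithm every guarded step of type 1 is regular, so the same proof applies with $B=1$. The coin tosses in the next section are therefore needed.

\section{Reduction of generic functions to a jointly guessed computation}\label{sec:alg}

The algorithm rests on two observations. First, suppose that every node guesses the next instruction of a program and compares it with the guesses of its neighbors. In a connected graph, either all guesses agree or some node sees a difference at once. Second, the nodes can guess a flow and check it link by link. This proves that two sets of nodes have the same size, before the adversary can change the graph.

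The program is a nondeterministic \emph{counter machine}. It has finitely many control states and finitely many counters with values in $\N$. An instruction names a source and a target control state, and increments a counter, decrements a positive counter, or checks that a counter is zero. The machine starts with $c$ in counters $0,\ldots,K$ and zero in the others. Every set of vectors in $\NL$ is accepted by such a machine whose counters never exceed $n=|c|$ \cite[Corollary 10 and Lemma 11]{BEJ19}.

Let $f$ be in $\NL$. Guess $y$, run the machine for the level set of $y$, empty all counters, and stop in a \emph{final} control state $e_y$. This gives a machine with two properties.
\begin{itemize}\itemsep0pt
\item[(M1)] A run on input $c$ that reaches a final state reaches $e_{f(c)}$, with all counters zero.
\item[(M2)] On every input some run reaches a final state and keeps all counters at most $n$.
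\end{itemize}
Let $L(n)$ bound the length of a shortest run as in (M2), over inputs of size $n$.

\subsection{The algorithm}

The number $B$ is known, and time is divided into \emph{rounds} of $B$ steps. Each node stores a control state or the symbol $\bot$, a \emph{leader bit} $\lambda$, and one bit for each counter. The value of a counter is the number of nodes whose bit for it is set. All nodes start in $\bot$. A node outputs $y$ in control state $e_y$, and a default value otherwise.

At the start of a round, each node draws a bit $\sigma$ and a \emph{proposal}, uniformly from those available. In $\bot$ these are \textsc{start} and \textsc{abort}. In a non-final control state they are \textsc{abort} and the instructions leaving that state. In $e_y$ the only proposal is \textsc{hold}~$y$.

At each step of the round, the node draws an \emph{out-port} and an \emph{in-port}. Independently, each is absent with probability $1/2$ (always, if the degree is zero), and is otherwise a uniformly random port. Through port $p$ the node sends its proposal and the number
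\[ g_p=\one[p\text{ is the out-port}]-\one[p\text{ is the in-port}]. \]
Let $g\in\{-B,\ldots,B\}$ be the sum of all these numbers over the round.

At the end of the round a node \emph{fails}, and enters $\bot$, if it proposed \textsc{abort}, if it received a proposal different from its own, or if a condition below is violated. Otherwise it acts as follows and, if it proposed an instruction, moves to the target control state.
\begin{itemize}\itemsep0pt
\item \textsc{start}: It enters the initial control state, sets $\lambda=\sigma$, sets the bit of counter $x_i$, and clears its other counter bits.
\item \emph{Zero check of counter $j$:} The condition is that its bit $j$ is $0$.
\item \emph{Increment or decrement of counter $j$:} The conditions are that the two numbers sent on each of its links summed to zero at every step, and that $g=\lambda-\sigma$. If $\sigma=1$, its bit $j$ must also be $0$ for an increment and $1$ for a decrement, and it flips that bit.
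\item \textsc{hold} $y$: It does nothing.
\end{itemize}
All of this needs only finitely many states. Let $\ell$ denote the number of nodes with $\lambda=1$, the \emph{leaders}.

\begin{lemma}\label{lem:sound}
If all nodes are in final states at the end of a round, then $\ell\geq1$, $\ell$ divides every entry of $c$, and all nodes are in $e_{f(c/\ell)}$.
\end{lemma}
\begin{proof}
Consider a round in which no node fails. The union of its graphs is connected, so all proposals are equal. Either they are all \textsc{start}, or no node failed in the previous round. Going backwards, we find a round in which all nodes started, after which all nodes followed the same instructions and $\ell$ did not change.

In an increment or decrement, the numbers $g$ sum to zero over the network. So exactly $\ell$ nodes have $\sigma=1$, and the counter changes by $\ell$. A zero check passes only if the counter is zero. Each counter is checked to be zero after its last change, so each was always a multiple of $\ell$. Since $c\neq0$, we have $\ell\geq1$. Dividing all counters by $\ell$ gives a run of the machine on input $c/\ell$, and (M1) applies.
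\end{proof}

\begin{lemma}\label{lem:live}
Suppose that the adversary is oblivious and $B$-connected, or adaptive with $B=1$. There is $\varepsilon_n>0$ with the following property. If not all nodes are in final states at the start of a round, then with conditional probability at least $\varepsilon_n$, all are in final states with $\ell=1$ within $n+1+L(n)$ rounds. For $B=1$ one can take $\varepsilon_n=2^{-O(n(n+L(n)))}$.
\end{lemma}
\begin{proof}
In both cases, the graphs of a round are determined before its seeds are drawn. Let $H$ be their union. We prescribe the draws round by round.

In the first $n$ rounds, let every node that is not in a final state propose \textsc{abort}. After the first round some node is in $\bot$. Each later round adds at least one more, until all are in $\bot$. Next let all nodes propose \textsc{start}, exactly one of them with $\sigma=1$.

Then let all nodes follow a shortest run as in (M2). For an increment or decrement there is a node $v$ whose bit has the required value. Let $v$ alone draw $\sigma=1$. Take a shortest path in $H$ from the leader to $v$, and for each of its edges choose a step at which the edge is present. At that step, let the edge be the out-port of its first node and the in-port of its second. Let no other ports be drawn. Then no node fails.

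The probability of the prescribed draws in a round is bounded below in terms of $n$ and $B$. The degrees along a shortest path sum to at most $3n$, so their product is at most $2^{3n}$. For $B=1$ the probability is therefore at least $2^{-O(n)}$ per round.
\end{proof}

\subsection{The computable functions}

\begin{theorem}[Oblivious adversaries]\label{thm:obl}
(a) For each $B\geq1$, a function is computable against oblivious $B$-connected adversaries if and only if it is in $\NL$.

(b) It is computable against oblivious adversaries with $B$ unknown if and only if it is semilinear. For a proportion-based function, this holds if and only if it is polyhedral.
\end{theorem}
\begin{proof}
Necessity follows from Propositions \ref{prop:NL} and \ref{prop:semi}. For sufficiency, note that in a fixed $B$-connected sequence, a token that may wait or cross one link at each step can travel from any node to any other within $nB$ steps. Indeed, the set of nodes that it can reach grows in every full round.

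(a) Add one rule to the algorithm. A leader that proposes \textsc{hold} passes its leader bit, as a token, through its out-port whenever it draws one. A node that ever holds two or more tokens fails at the end of the round. A round without failure still preserves $\ell$, so Lemmas \ref{lem:sound} and \ref{lem:live} remain valid.

If all nodes are in final states and $\ell\geq2$, then with probability bounded below, one token travels to another within $n$ rounds and causes a failure. Together with Lemma \ref{lem:live}, this shows that with probability one all nodes are at some time in final states with $\ell=1$. From then on no node fails, and the output is $f(c)$.

(b) By \cite{AADFP06}, a semilinear function is computed by a population protocol (take the product of protocols for its level sets). This is a finite-state update rule for ordered pairs of agents such that, for $n\geq2$, every reachable configuration can be led by further interactions to one whose outputs are correct and stay correct. We simulate it by the swapping method of \cite{AADFP06}.

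Each node holds one agent and copies its output. At each step the node randomly picks at most one port, and one of the roles swap, initiator and responder. If both ends of a link pick it, their agents are exchanged when both roles are swap, and interact when one is initiator and the other responder. Any prescribed interaction can thus be carried out, with no other interaction, within $nB$ steps and with probability bounded below. So the outputs settle correctly with probability one. A node that has never had a neighbor outputs the value of $f$ for a single node. The last assertion is Lemma \ref{lem:poly}(a).
\end{proof}

\begin{theorem}[Adaptive adversaries]\label{thm:ada}
(a) A function is computable against adaptive $1$-connected adversaries if and only if it is in $\NL$ and eventually proportion-based.

(b) A function computable against adaptive adversaries with $B$ unknown is eventually support-based. Every support-based function is computable in this sense.
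\end{theorem}
\begin{proof}
(a) Necessity follows from Proposition \ref{prop:NL} and Theorem \ref{thm:prop}. Suppose first that $f$ is proportion-based and in $\NL$, and run the algorithm without the token rule. By Lemma \ref{lem:live}, all nodes are at some time in final states, with probability one. By Lemma \ref{lem:sound}, their common output is then $f(c/\ell)=f(c)$, and it never changes.

In general, $f$ agrees with a proportion-based $h$ for $n>n_0$, and $h(c)=f((n_0+1)c)$ is in $\NL$. Run the algorithm for $h$, and in parallel repeat the following epoch of $n_0+1$ steps. Each node draws a name in $\{0,\ldots,n_0\}$ and forms the set containing the pair (name, initial value). For $n_0$ steps it replaces its set by the union with those of its neighbors. In the last step it compares its set with theirs. It raises a flag if it sees a difference or if its set has more than $n_0$ elements. Flags are permanent and are passed to neighbors.

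A flagged node uses the output of the algorithm for $h$. An unflagged node evaluates $f$ on the values in the largest set that it has held at the end of an epoch. If $n\leq n_0$, every pair reaches every node, so no flag is raised, and in some epoch all names are distinct. If $n>n_0$, then in some epoch all $n_0+1$ names occur. At its last step, either two neighbors have different sets, or all nodes have the set of all pairs. In both cases a flag is raised.

(b) By Proposition \ref{prop:semi}, Theorem \ref{thm:prop} and Lemma \ref{lem:poly}(a), the function agrees eventually with a polyhedral $h$. By Theorem \ref{thm:two} it has no jump, so neither has $h$. By Lemma \ref{lem:poly}(b), $h$ is support-based. Conversely, the nodes learn the support by forwarding every value that they have heard of.
\end{proof}

We can now return to the examples of the introduction.
\begin{itemize}\itemsep0pt
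\item[(a)] Majority and quantized averages are polyhedral and not support-based. They are computable against oblivious adversaries even with $B$ unknown. Against adaptive adversaries they are computable if and only if $B=1$.
\item[(b)] Solitude verification is semilinear, so it is computable against oblivious adversaries. It is not computable against adaptive ones, even for $B=1$.
\item[(c)] The test $p_1^2\leq1/2$ is proportion-based and in $\NL$, but not polyhedral. It is computable against adaptive adversaries for $B=1$, and against oblivious ones for every known $B$. It is not computable when $B$ is unknown.
\end{itemize}

\section{The time needed to compute an average}\label{sec:time}

Throughout this section, adversaries are adaptive and $1$-connected.

\begin{theorem}\label{thm:upper}
Every polyhedral function is computed by an algorithm whose expected convergence time is $2^{O(n^2)}$ against every such adversary.
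\end{theorem}
\begin{proof}
A counter machine can accumulate the positive and negative parts of finitely many linear forms $a\cdot c$ while it empties the input counters. It stores each part divided by $\max_k|a_k|$, keeping the remainder in its control state, so no counter exceeds $n$. It then compares the parts by decrementing them together. Thus $L(n)=O(n)$, and Lemmas \ref{lem:sound} and \ref{lem:live} give the bound.
\end{proof}

\begin{theorem}\label{thm:lower}
Suppose that $f$ has a jump at $c$, and that an algorithm computes $f$ against adaptive $1$-connected adversaries. There are $\varepsilon,\eta>0$ with the following property. For all large $m$, on the input $mc$ of size $n=m|c|$, an adaptive adversary that plays only rings makes the convergence time at least $2^{\eta n^2}$ with probability at least $\varepsilon$.
\end{theorem}

Shadows and guarded steps will now be of type 1. The adversary aims for an ambiguous configuration at a late time. It can make a guarded step regular except with probability $2^{-\Omega(n)}$, which would give a bound of $2^{\Omega(n)}$. To reach $n^2$ in the exponent, it takes its buffer states from a set that reproduces itself. Ambiguity is then lost for good only after $\Omega(n)$ such unlikely events in a row.

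\subsection{Producing a wrong output}

\begin{lemma}\label{lem:wit}
There is $\varepsilon_0>0$ such that the following holds for all $y$ and all sufficiently large configurations. If some sequence of ring steps leads to an output other than $y$, then an adversary playing rings can produce such an output with probability at least $\varepsilon_0$.
\end{lemma}
\begin{proof}
A multiset of states is a \emph{witness of depth $0$} if it has an output other than $y$. It is a \emph{witness of depth $t+1$} if its elements can be given seeds and arranged in disjoint words, so that the new states of the interior cells contain a witness of depth $t$. By Dickson's lemma, there is $\kappa$ such that every witness contains one of size and depth at most $\kappa$. If a configuration contains such a witness, the adversary places its words on the successive rings. It succeeds with probability at least $|\Omega_2|^{-\kappa^2}$.

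Suppose that a ring step leads from $C$ to $C'$, that $|C|>3\kappa$, and that $C'$ contains a witness. Take one of size at most $\kappa$. Its nodes and their neighbors do not fill the ring, so they form disjoint words in which its nodes are interior. Thus $C$ contains a witness. The lemma follows by backward induction along the given sequence of steps.
\end{proof}

\subsection{Delaying the computation}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
The map $\Post$ acts monotonically on the finitely many nonempty subsets of $Q$. Choose $P\geq1$ such that its iterate $\Pi=\Post^P$ satisfies $\Pi\circ\Pi=\Pi$. Call a minimal nonempty set $M$ with $\Pi(M)=M$ a \emph{core}. For every state $s$, the set $\Pi(\{s\})$ is fixed by $\Pi$, so it contains a core. If $s$ belongs to a core $M$, then $\Pi(\{s\})=M$.

Let $u\in\Pi(\{s\})$. Then $3^P$ nodes in state $s$ can produce a node in state $u$ in $P$ steps: at each step the nodes still in use are arranged in prescribed triples with prescribed seeds, and the middle nodes remain in use. We call this a \emph{trial} for $u$, and we prescribe arbitrary seeds for its nodes that are no longer in use. A trial is \emph{lucky} if all its seeds come out as prescribed. Disjoint trials are lucky independently, each with probability $\rho=|\Omega_2|^{-P3^P}$. Put
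\[ \alpha=\frac{\rho}{8q\,3^P},\qquad \beta=(9q+2)P . \]

\emph{The invariant.} Divide time into \emph{phases} of $P$ steps. At the start of each phase after the first, the adversary has a core $M$ and a set $W$ of nodes such that:
\begin{itemize}\itemsep0pt
\item[(i)] $\alpha n/2\leq|W|\leq\alpha n$, and all nodes of $W$ have states in $M$;
\item[(ii)] the current configuration $C$ has a shadow supported on $\supp C\cup M$.
\end{itemize}

\emph{One phase.} From the nodes of $W$ in its most frequent state, the adversary forms $\lfloor\alpha n/(2q^23^P)\rfloor$ \emph{inner} trials for each $u\in M$. It also takes a most frequent state $s'$ outside $W$, a core $M'\subseteq\Pi(\{s'\})$ and a state $u'\in M'$. From the nodes outside $W$ in state $s'$ it forms $\lfloor n/(2q3^P)\rfloor$ \emph{outer} trials for $u'$. All trials are disjoint.

Each step of the phase is guarded. Its buffer state is a most frequent current state in $W$, and the nodes that surround the probes are taken from $W$. The at most $9q$ nodes in the probes' segments leave $W$, if they belong to it, and their trials are abandoned. The rest of $W$ is placed on one arc of the ring and the remaining nodes on another, with the triples of all surviving trials kept consecutive. The two end nodes of the first arc then leave $W$, and their trials are abandoned too.

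In a whole phase, at most $\beta$ nodes leave $W$ and at most $\beta$ trials are abandoned. After $\tau$ steps, the states in $W$ lie in $\Post^\tau(M)$. By Lemma \ref{lem:lift}(a), the current configuration $C$ then has a shadow supported on $\supp C\cup\Post^\tau(M)$. Since $\Post^P(M)=M$, condition (ii) and the second part of (i) hold again at the end of the phase, whatever the seeds.

The phase \emph{succeeds} if more than $\beta$ inner trials are lucky for each $u\in M$, and at least $\alpha n+\beta$ outer trials are lucky. The expected numbers of lucky trials are $\Omega(n)$ and at least $4\alpha n-1$, respectively. By Chernoff's bound there is $\gamma>0$ such that, for large $n$ and given the past, the phase is unsuccessful with probability at most $e^{-\gamma n}$.

After a successful phase, $M\subseteq\supp C$, so $C$ is ambiguous by (ii). The adversary then replaces $M$ by $M'$, and $W$ by a set of $\lfloor\alpha n\rfloor$ nodes in state $u'$. After an unsuccessful phase, it keeps $M$ and what is left of $W$. The bound $|W|\geq\alpha n/2$ therefore holds until $k=\lfloor\alpha n/(3\beta)\rfloor$ consecutive phases have been unsuccessful.

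\emph{The first phase.} Here $W$ is any set of $\lfloor\alpha n\rfloor$ nodes, and there are no inner trials. The adversary acts as above, and also places consecutively the nodes of $W$ that are in the buffer state $s$. They form $\Omega(n)$ disjoint triples, and each triple produces any given state of $\Post(\{s\})$ with probability at least $|\Omega_2|^{-3}$. So with probability $1-e^{-\Omega(n)}$, all $P$ steps are regular and at least $\alpha n+\beta$ outer trials are lucky. The configuration is then ambiguous by Lemma \ref{lem:lift}(b), and the adversary continues as after a successful phase.

\emph{Conclusion.} Let $T=\lfloor e^{\gamma nk}/4\rfloor=2^{\Omega(n^2)}$. With probability at least $1/2$, the first phase goes as described and none of the next $T$ phases begins a run of $k$ unsuccessful ones. (Otherwise the adversary gives up and plays any rings.) In that case some phase after the $T$th succeeds, so the configuration is ambiguous at a time later than $T$. By Proposition \ref{prop:key}, ring steps lead from it to a wrong output. By Lemma \ref{lem:wit}, the adversary now produces a wrong output with probability at least $\varepsilon_0$. The theorem holds with $\varepsilon=\varepsilon_0/2$.
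\end{proof}

By Lemma \ref{lem:poly}(b), the polyhedral functions thus fall into two classes against adaptive $1$-connected adversaries. The support-based ones are computed in at most $n$ steps. For every other one, the best worst-case expected convergence time of a finite automaton is $2^{\Theta(n^2)}$ as $n$ runs through the multiples of a suitable integer. For majority, that integer is $2$.

\begin{small}
\begin{thebibliography}{99}\itemsep0pt

\bibitem{Ang80} D. Angluin. Local and global properties in networks of processors. In \emph{Proc. STOC}, 1980.

\bibitem{AADFP06} D. Angluin, J. Aspnes, Z. Diamadi, M. J. Fischer, and R. Peralta. Computation in networks of passively mobile finite-state sensors. \emph{Distributed Computing}, 18, 2006.

\bibitem{AAER07} D. Angluin, J. Aspnes, D. Eisenstat, and E. Ruppert. The computational power of population protocols. \emph{Distributed Computing}, 20, 2007. arXiv:cs/0608084.

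\bibitem{BTV09} F. B\'en\'ezit, P. Thiran, and M. Vetterli. Interval consensus: from quantized gossip to voting. In \emph{Proc. ICASSP}, 2009.

\bibitem{BDV26} T. Blanc, G. A. Di Luna, and G. Viglietta. Computing in anonymous dynamic networks with one-bit communications. arXiv:2607.08358, 2026.

\bibitem{BEJ19} M. Blondin, J. Esparza, and S. Jaax. Expressive power of broadcast consensus protocols. In \emph{Proc. CONCUR}, 2019. arXiv:1902.01668.

\bibitem{CGHE21} P. Czerner, R. Guttenberg, M. Helfrich, and J. Esparza. Decision power of weak asynchronous models of distributed computing. In \emph{Proc. PODC}, 2021. arXiv:2102.11630.

\bibitem{DV22} G. A. Di Luna and G. Viglietta. Optimal computation in anonymous dynamic networks. arXiv:2207.08061.

\bibitem{DV24} G. A. Di Luna and G. Viglietta. Universal finite-state and self-stabilizing computation in anonymous dynamic networks. In \emph{Proc. OPODIS}, 2024. arXiv:2409.00688.

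\bibitem{HOT09} J. M. Hendrickx, A. Olshevsky, and J. N. Tsitsiklis. Distributed anonymous function computation in information fusion and multiagent systems. arXiv:0907.2949, 2009. Journal version: Distributed anonymous discrete function computation, \emph{IEEE Trans. Automatic Control}, 56(10):2276--2289, 2011.

\bibitem{Imm88} N. Immerman. Nondeterministic space is closed under complementation. \emph{SIAM J. Computing}, 17, 1988.

\bibitem{KBS07} A. Kashyap, T. Ba\c{s}ar, and R. Srikant. Quantized consensus. \emph{Automatica}, 43, 2007.

\bibitem{KLO10} F. Kuhn, N. Lynch, and R. Oshman. Distributed computation in dynamic networks. In \emph{Proc. STOC}, 2010.

\bibitem{NOOT09} A. Nedi\'c, A. Olshevsky, A. Ozdaglar, and J. N. Tsitsiklis. On distributed averaging algorithms and quantization effects. \emph{IEEE Trans. Automatic Control}, 54, 2009.

\bibitem{PD24} G. Parzych and J. J. Daymude. Memory lower bounds and impossibility results for anonymous dynamic broadcast. In \emph{Proc. DISC}, 2024. arXiv:2407.09714.

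\bibitem{Sze88} R. Szelepcs\'enyi. The method of forced enumeration for nondeterministic automata. \emph{Acta Informatica}, 26, 1988.

\bibitem{ZM11} M. Zhu and S. Mart\'inez. On the convergence time of asynchronous distributed quantized averaging algorithms. \emph{IEEE Trans. Automatic Control}, 56, 2011.

\end{thebibliography}
\end{small}

\end{document}
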